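\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf A Logarithmic Law for Closed-Loop Linear Quadratic Gaussian Stackelberg Games of Classical and Mean-Field Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

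\noindent{\bf Abstract:}\quad This paper studies linear quadratic Stackelberg stochastic differential games in which the leader commits to a rule depending on the history of the state, but observes neither the noise nor the follower's control. The coefficients are constant and stabilizable, the noise is additive and masks the follower's control, the running costs are positive definite, and the two players have a conflict of interest. On a horizon of length $T$, the leader's value is shown to exceed her team optimum by $\kappa\log T+O(1)$. The constant $\kappa>0$ is given by one algebraic Riccati equation and two Lyapunov equations. A nonlinear feedback with one scalar memory variable, independent of the initial state, is optimal up to an error bounded in $T$. In the mean-field type game, where the mean of the state enters the model and is also observed by the leader, the same law holds with $\min\{\kappa,\hat\kappa\}$ in place of $\kappa$, for an explicit generalized eigenvalue $\hat\kappa\ge0$. In both games, all affine strategies, with arbitrary memory, lose at least a fixed multiple of $T$ when $T$ is large.

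\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg stochastic differential game; closed-loop information; mean-field type system; team optimum; nonlinear strategy; Riccati equation

\section{Introduction}

In a Stackelberg game \cite{St} the leader (she) commits to a strategy and the follower (he) replies optimally. In a dynamic game the outcome depends on what the leader commits to. If she announces a control process, the follower regards it as an external input. If she announces a rule which reacts to the state, he must take into account that his actions will change hers. The rule is then an incentive device. Its natural benchmark is the \emph{team optimum}, the cost that the leader would pay if she could choose both controls.

The open-loop theory of {\it linear quadratic} (LQ for short) stochastic Stackelberg games was developed by Yong \cite{Yong}, and by Lin et al.\ \cite{LJZ} for mean-field type systems. Li and Shi \cite{LS1,LS2} asked for closed-loop strategies which do not depend on the initial state. In \cite{LS2} they considered affine feedbacks involving the state and its mean, and obtained necessary conditions in terms of Riccati equations. There the follower optimizes against the control process generated by the leader's feedback. This leaves two questions. What can the leader achieve when the follower optimizes against the rule itself? Are affine rules then the right class?

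For deterministic games, Ba\c{s}ar and Selbuz \cite{BS}, Ba\c{s}ar and Olsder \cite{BO80} and Tolwinski \cite{To} showed that the leader can often enforce the team optimum, since the state reveals deviations. Noise hides them, and the stochastic problem has long been regarded as difficult, see \cite[Chapter 7]{BO}. Bensoussan et al.\ \cite{BCS} gave a maximum principle for memoryless strategies which may also depend on the noise. L\"u et al.\ \cite{LMW} constructed time-consistent equilibria among linear feedbacks. The work closest to ours is Hern\'andez et al.\ \cite{HHHP}, who allow general functionals of the state history. They reduce the game to a control problem with a stochastic target constraint and describe its value by a system of Hamilton--Jacobi--Bellman equations. To our knowledge, the size of the leader's loss in the LQ Gaussian game with this information has not been determined.

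Related questions have been studied for repeated games without a state equation. Radner \cite{Ra} proved that inefficiency disappears as the players become patient. Rates in the discount factor were found by H\"orner and Takahashi \cite{HT} and by Sugaya and Wolitzky \cite{SW}. For allocation without money, Balseiro et al.\ \cite{BGS} and Blanchard and Jaillet \cite{BJ} related the rate to the smoothness of the efficient frontier. In the smooth finite-horizon case, \cite{BJ} determines the loss up to logarithmic factors.

We consider constant coefficients, additive noise and positive definite running costs, with mean-field coupling through the state. This model is narrower than that of \cite{LS2}, but the leader may use any nonlinear rule with memory and the follower reacts to the rule. Under assumptions (H1)--(H3) below, the team optimum is $\gamma T+O(1)$, and our contributions are the following.
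\begin{itemize}
\item[(i)] In the classical game the leader's value is $\gamma T+\kappa\log T+O(1)$, with an explicit $\kappa>0$. We construct a feedback of the state and one scalar memory variable which is optimal up to $O(1)$ and does not depend on the initial state.
\item[(ii)] In the mean-field type game, where the leader also observes $\E x$, her value is $\gamma T+\min\{\kappa,\hat\kappa\}\log T+O(1)$. Her loss stays bounded if and only if she can move the state in some direction in which the follower cannot.
\item[(iii)] In both games every affine strategy costs at least $(\gamma+c)T-C$, with $c>0$. Thus, as in Witsenhausen's team problem \cite{Wi}, linear dynamics, quadratic costs and Gaussian noise do not lead to linear solutions. Here affine strategies even miss the optimal cost per unit time.
\end{itemize}

We borrow two ideas from contract theory. The upper bound uses the follower's continuation cost as a state variable, as in \cite{SS,Sa,HHHP}. The lower bound uses an accumulated multiplier of the incentive constraints, in the spirit of \cite{MM}. The main work is to make the two bounds agree up to a constant, including when the observed mean produces an additional multiplier of arbitrary size.

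Section 2 formulates the games and defines the constants. Section 3 gives a necessary and a sufficient optimality condition for the follower. Section 4 proves the results on the leader's value. Section 5 concludes.

\section{Problem formulation and preliminaries}

We write $\cR(M)$ for the range of a matrix $M$. For a random variable $\eta$ and a process $z$, put $\|\eta\|_k=(\E|\eta|^k)^{1/k}$ and $\|z\|^2=\E\int_0^T|z(s)|^2ds$. For $z\in\R^{m_1+m_2}$, $[z]_1\in\R^{m_1}$ is its first block, and $\iota\nu=(\nu,0)\in\R^{m_1+m_2}$ for $\nu\in\R^{m_1}$. Throughout, $m_1,m_2\ge1$ and $T\ge1$. Positive constants $C,c$ may change from line to line. They depend only on the coefficients, on a bound for the initial state $\xi$ and on the order of the moment considered. \emph{They do not depend on $T$ or on the strategies.}

Player 1 is the follower and Player 2 is the leader. With $u=(u_1,u_2)\in\R^{m_1+m_2}$, $B=(B_1,B_2)$ and a $d$-dimensional Brownian motion $W$, the state equation is
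\begin{equation}\label{state}
dx=\big(Ax+\hat A\,\E x+Bu\big)ds+\sigma\,dW,\qquad x(0)=\xi\in\R^n.
\end{equation}
For $i=1,2$, the cost functionals are
\begin{equation}
\begin{aligned}
J_i&=\E\Big\{\int_0^T\big[\ell_i(x,u)+\ip{\hat Q_i\E x}{\E x}\big]ds+\ip{G_ix(T)}{x(T)}+\ip{\hat G_i\E x(T)}{\E x(T)}\Big\},\\
\ell_i(x,u)&=\ip{Q_ix}{x}+2\ip{S_ix}{u}+\ip{R_iu}{u}.
\end{aligned}
\end{equation}
All matrices are constant, and $Q_i,R_i,G_i,\hat Q_i,\hat G_i$ are symmetric. We assume the following.
\begin{itemize}
\item[{\bf(H1)}] The matrix $\sigma$ has rank $d$, and $B_1=\sigma\Gamma$ with $\Gamma$ of rank $m_1$. The pairs $(A,B)$ and $(A+\hat A,B)$ are stabilizable.
\item[{\bf(H2)}] The forms $\ell_1,\ell_2$ are positive definite in $(x,u)$, and $\hat Q_i,G_i,\hat G_i\ge0$.
\end{itemize}

Put $\mu=\E x$ and $y=W+\int_0^\cdot\Gamma u_1ds$. Then (\ref{state}) reads
\begin{equation}\label{obs}
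dx=(Ax+\hat A\mu+B_2u_2)ds+\sigma\,dy,\qquad x(0)=\xi .
\end{equation}
A leader who knows $\mu$ and her own past controls can compute $y$ from $x$, and $x$ from $y$. We therefore use a weak formulation, as in \cite{HHHP}. Let $y$ be the canonical process on Wiener space $(\Omega,\mathcal F,\PP^0)$, with its augmented filtration.

\begin{mydef}
A closed-loop strategy of the leader assigns to each $\mu\in C([0,T];\R^n)$ a progressively measurable process $u_2=\phi(\cdot,y,\mu)$ with square integrable paths, whose value at time $s$ depends on $\mu$ only through $\mu|_{[0,s]}$. A process is affine in $y$ if it has the form $k_0(s)+\int_0^sk(s,r)dy(r)$, with deterministic square integrable $k_0$ and $k$. The strategy is affine if $\phi(\cdot,y,\mu)$ is affine in $y$ for every $\mu$.
\end{mydef}

Every rule depending on the histories of $x$ and $\mu$, with square integrable control paths, for which (\ref{obs}) has a strong solution defines such a strategy. Affine strategies include $\Theta_2(x-\E x)+\hat\Theta_2\E x+v_2$ with deterministic square integrable $\Theta_2,\hat\Theta_2,v_2$, as well as linear dynamic compensators.

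A progressively measurable $u_1$ with square integrable paths is \emph{admissible} if the stochastic exponential of $\int\ip{\Gamma u_1}{dy}$ is a $\PP^0$-martingale, and $\|u_1\|<\infty$ under the measure $\PP$ which has this exponential as density. Then $W=y-\int_0^\cdot\Gamma u_1ds$ is a $\PP$-Brownian motion. Expectations always refer to the measure of the control under consideration.

\begin{mydef}
A response to $\phi$ is a pair $(u_1,\mu)$ such that $u_1$ is admissible, $u_2=\phi(\cdot,y,\mu)$ satisfies $\|u_2\|<\infty$, and the solution of (\ref{obs}) satisfies $\E x=\mu$. It is optimal if it minimizes $J_1$ among all responses to $\phi$.
\end{mydef}

{\bf Problem (MF-CL).} Find the infimum $\hat V(T,\xi)$ of $J_2$ over all closed-loop strategies and all optimal responses to them.

{\bf Problem (CL).} In the classical game $\hat A=\hat Q_i=\hat G_i=0$, find the same infimum $V(T,\xi)$ over the strategies which do not depend on $\mu$.

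\medskip
The strategies constructed below have unique optimal responses. Hence our results also hold if the follower breaks ties against the leader.

We next describe the team solution. Let $P$ and $\Pi$ solve
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+Q_2-\Theta^\top R_2\Theta=0,&&P(T)=G_2,\\
&\dot\Pi+\Pi\cA+\cA^\top\Pi+Q_1+S_1^\top\Theta+\Theta^\top S_1+\Theta^\top R_1\Theta=0,&&\Pi(T)=G_1,
\end{aligned}\right.
\end{equation}
where $\Theta=-R_2^{-1}(B^\top P+S_2)$ and $\cA=A+B\Theta$. Set
$$L=B^\top\Pi+S_1+R_1\Theta .$$
With $v=u-\Theta x$, direct expansion gives
\begin{align}
\ell_2(x,u)+\ip{\dot Px}{x}+2\ip{Px}{Ax+Bu}&=\ip{R_2v}{v},\label{id2}\\
\ell_1(x,u)+\ip{\dot\Pi x}{x}+2\ip{\Pi x}{Ax+Bu}&=2\ip{Lx}{v}+\ip{R_1v}{v}.\label{id1}
\end{align}
Let $\Psi(s,r)$ be the transition matrix of $\cA$. Let $X(s)=\int_0^s\Psi(s,r)\sigma\,dW(r)$, with covariance $\Sigma(s)$.

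The subscript $\infty$ denotes the stationary versions of these matrices. Thus $P_\infty$ is the stabilizing solution of the algebraic Riccati equation, $\Pi_\infty$ solves the corresponding algebraic Lyapunov equation, and $\cA_\infty\Sigma_\infty+\Sigma_\infty\cA_\infty^\top+\sigma\sigma^\top=0$. Let $\cI=\Gamma^\top\Gamma$, the Fisher information about $u_1$ per unit time, and define
$$\fa(z)=\ip{R_2^{-1}z}{z},\qquad\fb(z)=\ip{\cI^{-1}[z]_1}{[z]_1},\qquad z\in\R^{m_1+m_2}.$$
With $X_\infty$ centered Gaussian of covariance $\Sigma_\infty$, put
$$\gamma=\tr(\sigma^\top P_\infty\sigma),\qquad\alpha=\E\,\fa(L_\infty X_\infty),\qquad\beta=\E\,\fb(L_\infty X_\infty).$$
\begin{itemize}
\item[{\bf(H3)}] $\beta>0$.
\end{itemize}
The gradient of the follower's long-run average cost with respect to the feedback gain is $2L_\infty\Sigma_\infty$. So (H3) says that he would like to change his part of the team feedback. It implies $\alpha>0$. The two constants of this paper are
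\begin{equation}\label{kappa}
\kappa=\frac\beta\alpha,\qquad\hat\kappa=\min_{0\ne z\in\cR(B^\top)}\frac{\fb(z)}{\fa(z)}.
\end{equation}
Note that $\hat\kappa=0$ if and only if $\cR(B_2)\not\subseteq\cR(B_1)$.

\begin{mylem}\label{turnpike}
Let (H1)--(H2) hold, and put $\omega(s)=e^{-cs}+e^{-c(T-s)}$. Then $|\Psi(s,r)|\le Ce^{-c(s-r)}$ for $r\le s$, and
$$|P(s)-P_\infty|+|\Pi(s)-\Pi_\infty|+|L(s)-L_\infty|\le Ce^{-c(T-s)},\qquad|\Sigma(s)-\Sigma_\infty|\le C\omega(s).$$
Moreover, for any square integrable controls, with $v=u-\Theta x$ and $\tilde v=v-\E v$,
\begin{gather}
x(s)=\mu(s)+X(s)+\int_0^s\Psi(s,r)B\tilde v(r)dr,\label{xdec}\\
J_2\ge\gamma T-C+\E\int_0^T\ip{R_2\tilde v}{\tilde v}ds+c\big(\|\mu\|^2+\|\E v\|^2\big).\label{J2}
\end{gather}
\end{mylem}

\begin{proof}
For a stabilizable system with positive definite running cost, the Riccati solution converges exponentially to the stabilizing solution \cite{CWW}. Hence $\int_0^T|\cA-\cA_\infty|ds\le C$, and Gronwall's inequality gives the bound on $\Psi$. The differences $\Pi-\Pi_\infty$ and $\Sigma-\Sigma_\infty$ solve Lyapunov equations with coefficient $\cA$, bounded end data and forcing $O(e^{-c(T-s)})$. Variation of constants gives their bounds.

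The centered state solves $d\tilde x=(\cA\tilde x+B\tilde v)ds+\sigma dW$, which is (\ref{xdec}). Split $J_2$ into its centered part and its mean part. By (\ref{id2}), the former equals $\E\int_0^T[\tr(\sigma^\top P\sigma)+\ip{R_2\tilde v}{\tilde v}]ds$. The latter is at least $\int_0^T\ell_2(\mu,\E u)ds$. This proves (\ref{J2}).
\end{proof}

Taking $\tilde v=0$ and stabilizing the mean shows that the team optimum is $\gamma T+O(1)$. We shall often use Young's inequality in the form $\|\int_0^\cdot\Psi(\cdot,r)z(r)dr\|\le C\|z\|$.

\section{Optimization problem of the follower}

For a deterministic function $p:[0,T]\to\R^{m_1+m_2}$, set
\begin{equation}
g(s,x)=L(s)x+p(s),\qquad f(s,x,v)=2\ip{g(s,x)}{v}+\ip{R_1v}{v}.
\end{equation}
In the classical game with $p=0$, (\ref{id1}) shows that $J_1$ and $\E\int_0^Tf\,ds$ differ by a constant. In the mean-field type game, $p$ will be a multiplier for the constraint that the mean stays on a given path.

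Fix a response. A \emph{test} is an $\R^{m_1}$-valued progressively measurable process $\nu$ with $\|\nu\|<\infty$, such that the martingale $\lambda=\int_0^\cdot\ip{\Gamma\nu}{dW}$ is bounded. The following condition needs no regularity of the leader's strategy.

\begin{mythm}\label{foc}
Let (H1)--(H2) hold, and let $(u_1,\mu)$ be an optimal response to a closed-loop strategy. In Problem (MF-CL), assume also that $\cR(B_2)\subseteq\cR(B_1)$. Then there is $p\in L^2(0,T;\cR(B^\top))$, with $p=0$ in Problem (CL), such that for every test $\nu$,
\begin{equation}\label{FOC}
\Lambda_p(\nu):=\E\int_0^T\big[\lambda f(s,x,v)+2\ip{\nu}{[g+R_1v]_1}\big]ds=0,\qquad v=u-\Theta x.
\end{equation}
\end{mythm}

\begin{proof}
For small $|\epsilon|$, the control $u_1^\epsilon=u_1+\epsilon\nu/(1+\epsilon\lambda)$ is admissible, and its measure is $(1+\epsilon\lambda(T))\PP$. If $\mu$ is kept fixed, $x$ and $u_2$ are unchanged as functionals of $y$. The new mean of $x$ is $\mu+\epsilon\chi$, where $\chi=\E[\lambda x]$. By It\^o's formula,
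$$\dot\chi=\cA\chi+\mathcal K\nu,\qquad\chi(0)=0,\qquad\mathcal K\nu:=B\,\E[\lambda v+\iota\nu].$$
Thus $u_1^\epsilon$ gives a response for every test in Problem (CL), and for every test with $\mathcal K\nu=0$ in Problem (MF-CL). For these tests, differentiating $J_1$ at $\epsilon=0$ yields
$$\E\Big\{\int_0^T\big[\lambda\ell_1(x,u)+2\ip{\nu}{[S_1x+R_1u]_1}\big]ds+\lambda(T)\ip{G_1x(T)}{x(T)}\Big\}=0.$$
Expand $\ip{G_1x(T)}{x(T)}$ by applying It\^o's formula to $\ip{\Pi x}{x}$. The stochastic integral contributes $2\E\int_0^T\ip{\nu}{B_1^\top\Pi x}ds$. Deterministic terms contribute nothing, since $\E\lambda=0$. The term $\ip{\Pi\chi}{\hat A\mu}$ vanishes, since $\hat A=0$ or $\chi=0$. By (\ref{id1}) we obtain $\Lambda_0(\nu)=0$. This settles Problem (CL).

For Problem (MF-CL), the tests form a Banach space $\mathcal T$ under the norm $\|\lambda(T)\|_\infty$. The maps $\Lambda_0:\mathcal T\to\R$ and $\mathcal K:\mathcal T\to\mathcal Y:=L^2(0,T;\cR(B_1))$ are bounded and linear. We show that $\mathcal K$ is onto. Put $D(s)=\int_0^s\|v(r)\|_2^2dr$, and give $\mathcal Y$ the equivalent norm $\|z\|_*^2=\int_0^Te^{-KD}|z|^2ds$, where $K>0$.

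Let $z=B_1z_0\in\mathcal Y$ have $\|z\|_*=1$. Take $\nu=z_0\one_{[0,\theta]}$, where $\theta$ is the exit time of $\int_0^\cdot\ip{\Gamma z_0}{dW}$ from $(-a,a)$. Then
$$|(\mathcal K\nu-z)(s)|\le|z(s)|\,\PP(\theta<T)+C\|v(s)\|_2\Big(\int_0^s|z|^2dr\Big)^{1/2}.$$
By Fubini's theorem, the last term has $*$-norm at most $CK^{-1/2}$. Also $\PP(\theta<T)\le Ce^{KD(T)}a^{-2}$. Choose first $K$ and then $a$ large, independently of $z$. Then $\|\mathcal K\nu-z\|_*\le1/2$, and $\nu$ has norm at most $a$. Repeating this for the rescaled residual and summing a geometric series in $\mathcal T$, we find a preimage of $z$.

Since $\Lambda_0$ vanishes on $\ker\mathcal K$, the open mapping theorem gives $\pi\in\mathcal Y$ with $\Lambda_0(\nu)=-2\int_0^T\ip{\pi}{\mathcal K\nu}ds$. This is (\ref{FOC}) with $p=B^\top\pi$.
\end{proof}

We turn to a sufficient condition. The leader recommends a control $\bar u=\Theta x+v$, plays $\bar u_2$, and keeps an account $N$ of the cost promised to the follower:
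\begin{equation}\label{scheme}
\left\{\begin{aligned}
dx&=(Ax+B_2\bar u_2)ds+\sigma\,dy,&&x(0)=\xi,\\
dN&=-f(s,x,v)ds+\ip{\zeta}{dy-\Gamma\bar u_1ds},&&N(0)=0.
\end{aligned}\right.
\end{equation}

\begin{mydef}
Let $p$ be continuous. A scheme for $p$ is a progressively measurable solution $(x,N,v,\zeta)$ of (\ref{scheme}) such that, for some constant $C_T$ which may depend on $T$,
\begin{equation}\label{IC}
|v|+|\zeta|\le C_T(1+|x|),\qquad\Gamma^\top\zeta=-2[g+R_1v]_1,\qquad N(T)=0.
\end{equation}
\end{mydef}

\begin{mythm}\label{verif}
Let (H1)--(H2) hold, and consider a scheme for $p$. Then $\bar u_1$ is admissible. For every admissible $u_1$, with $\Delta=\iota(u_1-\bar u_1)$,
\begin{equation}\label{square}
\E\int_0^Tf(s,x,v+\Delta)ds=\E\int_0^T\ip{R_1\Delta}{\Delta}ds.
\end{equation}
In particular, $\bar u_1$ is the unique minimizer of the left-hand side.
\end{mythm}

\begin{proof}
By Gronwall's inequality, $x$, $\bar u$ and $\zeta$ grow at most linearly in $\sup_{r\le s}|y(r)|$. An integrand with this growth has a martingale stochastic exponential \cite[Corollary 3.5.16]{KS}. Another use of Gronwall's inequality gives $\|\bar u_1\|<\infty$, so $\bar u_1$ is admissible. Under the measure of any admissible $u_1$ we have $\|\zeta\|<\infty$. By (\ref{IC}),
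$$dN=\big[-f(s,x,v)-2\ip{g+R_1v}{\Delta}\big]ds+\ip{\zeta}{dW}=\big[\ip{R_1\Delta}{\Delta}-f(s,x,v+\Delta)\big]ds+\ip{\zeta}{dW}.$$
Since $N(0)=N(T)=0$, taking expectations gives (\ref{square}).
\end{proof}

\section{Optimization problem of the leader}

The following is our main result.

\begin{mythm}\label{main}
Let (H1)--(H3) hold. Then, for all $T\ge1$, the values of Problem (CL) and Problem (MF-CL) satisfy
\begin{align}
\big|V(T,\xi)-\gamma T-\kappa\log T\big|&\le C,\label{law1}\\
\big|\hat V(T,\xi)-\gamma T-\min\{\kappa,\hat\kappa\}\log T\big|&\le C.\label{law2}
\end{align}
Both upper bounds are achieved by explicit strategies with unique optimal responses. In Problem (CL) the strategy is a feedback of $(s,x,N)$, where $N$ is a scalar process driven by the observed state and $N(0)=0$. Neither this feedback nor the equation for $N$ depends on $\xi$.
\end{mythm}

\begin{Remark}
Here is the reason for the logarithm. To make the follower obey, his account must fluctuate with variance about $4\beta$ per unit time. A small change of the team feedback affects his cost to first order, but hers only to second order. As a result, settling a balance $N$ over a remaining time $\tau$ costs the leader about $N^2/(4\alpha\tau)$. Her total loss is about $\int_1^T\beta(\alpha\tau)^{-1}d\tau=\kappa\log T$.
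\end{Remark}

For $p\in L^2(0,T;\R^{m_1+m_2})$, define
\begin{equation}
q=\big(\alpha+\fa(p)\big)^{1/2},\qquad h(s)=1+\int_s^Tq^2dr,\qquad\cJ(p)=\int_0^T\frac{\beta+\fb(p)}{h}\,ds,
\end{equation}
and put $g^0=LX+p$. The function $h$ is decreasing, $h\ge1$, and $1+|p|\le Cq$. For $a>1$,
\begin{equation}\label{hint}
\int_0^sq^2h^{-a}dr\le\frac{h(s)^{1-a}}{a-1}.
\end{equation}
By Lemma \ref{turnpike},
\begin{equation}\label{g0}
\|g^0(s)\|_k\le Cq(s),\qquad|\E\fa(g^0)-q^2|+|\E\fb(g^0)-\beta-\fb(p)|\le C\omega.
\end{equation}
We shall bound the leader's loss from both sides by $\cJ(p)$, beginning with the lower bound.

\begin{mypro}\label{lower}
Let (H1)--(H3) hold. If a response satisfies (\ref{FOC}) for some $p\in L^2$ and all tests, then $J_2\ge\gamma T+\cJ(p)-C$, where $C$ does not depend on $p$.
\end{mypro}

\begin{proof}
{\it Step 1. The test.} Fix $\epsilon\in(0,1)$, to be chosen at the end. Until then, constants do not depend on $\epsilon$. Take
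$$\nu=h^{-1}\cI^{-1}[g^0]_1\one_{[0,\theta]},\qquad\theta=\inf\{s:|\lambda(s)|=\epsilon\}\wedge T.$$
The Burkholder--Davis--Gundy (BDG) and Minkowski inequalities, with (\ref{hint}), give
\begin{equation}\label{testmom}
\|\nu(s)\|_k\le\frac{Cq(s)}{h(s)},\qquad\|\lambda(s)\|_k\le\frac{C}{h(s)^{1/2}},\qquad\PP(\theta<s)\le\frac{C}{\epsilon^2h(s)},\qquad\|\nu\|\le C.
\end{equation}
Set
$$v^*=-\lambda R_2^{-1}g^0,\qquad w=\tilde v-v^*,\qquad e=x-X,\qquad\mathcal E^2=\|w\|^2+\|\mu\|^2+\|\E v\|^2.$$
We have $g=g^0+Le$ and $\ip{R_2\tilde v}{\tilde v}+2\lambda\ip{g^0}{\tilde v}=\ip{R_2w}{w}-\lambda^2\fa(g^0)$. Adding $\Lambda_p(\nu)=0$ to (\ref{J2}) therefore gives
\begin{equation}\label{split}
J_2\ge\gamma T-C+c\,\mathcal E^2+I_1+I_2+I_3,
\end{equation}
where
\begin{gather*}
I_1=\E\int_0^T\big[2\ip{\nu}{[g^0]_1}-\lambda^2\fa(g^0)\big]ds,\qquad I_2=2\int_0^T\ip{L\,\E[\lambda X]}{\E v}ds,\\
I_3=\E\int_0^T\big[\lambda\ip{2Le+R_1v}{v}+2\ip{\nu}{[Le+R_1v]_1}\big]ds.
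\end{gather*}
Since $\E[\lambda X](s)=\int_0^s\Psi(s,r)B_1\E\nu(r)dr$, we have $|I_2|\le C\mathcal E$.

{\it Step 2. The main term.} Let
$$\psi=\E\ip{\nu}{[g^0]_1}=h\,\E|\Gamma\nu|^2=h^{-1}\E[\fb(g^0)\one_{\{s\le\theta\}}].$$
By Fubini's theorem, $\int_0^Tq^2\E\lambda^2ds=\int_0^T(h-1)\E|\Gamma\nu|^2ds\le\int_0^T\psi\,ds$. Put $Y_1=\E[\lambda^2X]$ and $Y_2=\E[\lambda^2(XX^\top-\Sigma)]$. By (\ref{g0}),
$$\big|\E[\lambda^2\fa(g^0)]-q^2\E\lambda^2\big|\le C\omega+Cq(|Y_1|+|Y_2|).$$
It\^o's formula gives $\dot Y_1=\cA Y_1+\Phi_1$ and $\dot Y_2=\cA Y_2+Y_2\cA^\top+\Phi_2$, with $Y_i(0)=0$ and
$$|\Phi_i|\le C\,\E\big[(|\lambda||\nu|+|\nu|^2)(1+|X|^2)\big]\le C(qh^{-3/2}+q^2h^{-2}).$$
Consequently,
$$\int_0^Tq|Y_i|ds\le C\iint_{0<r<s<T}e^{-c(s-r)}q(s)\Big[\frac{q(r)}{h(r)^{3/2}}+\frac{q(r)^2}{h(r)^2}\Big]dr\,ds\le C\int_0^T\frac{q^2}{h^{3/2}}ds\le C.$$
For the first term in the bracket we used $h(r)^{-3/2}\le h(r)^{-3/4}h(s)^{-3/4}$ and Young's inequality. For the second we used $\int_r^Te^{-c(s-r)}q(s)ds\le Ch(r)^{1/2}$. Thus $I_1\ge\int_0^T\psi\,ds-C$. Moreover, $\E[\fb(g^0)\one_{\{\theta<s\}}]\le C\epsilon^{-1}q^2h^{-1/2}$ by (\ref{testmom}). With (\ref{hint}) and (\ref{g0}), we conclude that
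\begin{equation}\label{I1}
I_1\ge\cJ(p)-C/\epsilon .
\end{equation}

{\it Step 3. The displacement caused by $v^*$.} Let $e^*(s)=\int_0^s\Psi(s,r)Bv^*(r)dr$ and $z^*=|e^*|+|v^*|$. We claim that
\begin{equation}\label{zstar}
\int_0^Th^{-1/2}\|z^*(s)\|_4^2\,ds\le C.
\end{equation}
We have $\|v^*(s)\|_4^2\le Cq^2/h$. The part of $e^*(s)$ coming from $LX$ has $L^4$ norm at most $Ch(s)^{-1/2}$. Both are covered by (\ref{hint}). By the stochastic Fubini theorem, the remaining part of $e^*$ is
$$e^p(s)=-\int_0^s\Big(\int_t^s\Psi(s,r)BR_2^{-1}p(r)dr\Big)d\lambda(t).$$
Apply the BDG inequality, expand the square, and integrate in $t$ by (\ref{hint}). This gives
$$\|e^p(s)\|_4^2\le C\iint_{0<r<r'<s}e^{-c(s-r)}\frac{q(r)q(r')}{h(r)}dr\,dr'\le C\int_0^\infty e^{-cj}\iint_{s_j<r<r'<s}\frac{q(r)q(r')}{h(r)}dr\,dr'\,dj,$$
where $s_j=(s-j)^+$. Now
$$\frac{2q(r)q(r')}{h(r)}\le\frac{q(r)^2h(r')^{1/2}}{h(r)^{3/2}}+\frac{q(r')^2}{h(r)^{1/2}h(r')^{1/2}}.$$
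Integrate the first term in $r$ and the second in $r'$, using $q^2=-\dot h$. The inner double integral is then at most $2j\big[1-(h(s)/h(s_j))^{1/2}\big]$. Since $0<h^{-1/2}\le1$, it follows that
$$\int_0^T\frac{\|e^p(s)\|_4^2}{h(s)^{1/2}}ds\le C\int_0^\infty je^{-cj}\int_0^T\big[h(s)^{-1/2}-h(s_j)^{-1/2}\big]ds\,dj\le C\int_0^\infty j^2e^{-cj}dj.$$
This proves (\ref{zstar}).

{\it Step 4. Conclusion.} We have $v-v^*=w+\E v$ and, by (\ref{xdec}), $e-e^*=\mu+\int_0^\cdot\Psi(\cdot,r)Bw\,dr$. Hence $|e|+|v|\le z^*+z'$ with $\|z'\|\le C\mathcal E$. Using $|\lambda|\le\epsilon$, we get
$$|I_3|\le C\,\E\int_0^T\big[|\lambda|(z^*)^2+|\nu|z^*+\epsilon(z')^2+|\nu|z'\big]ds\le C+C\epsilon\,\mathcal E^2+C\mathcal E.$$
Here the first two terms are bounded by (\ref{testmom}), (\ref{zstar}) and $2|\nu|z^*\le h^{1/2}|\nu|^2+h^{-1/2}(z^*)^2$. Fix $\epsilon$ so that $C\epsilon\le c/2$, with $c$ as in (\ref{split}). The terms containing $\mathcal E$ are then bounded below by a constant. The result follows from (\ref{split}) and (\ref{I1}).
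\end{proof}

We now construct the leader's strategies. Choose $\hat p\in\cR(B^\top)$ with $\fa(\hat p)=1$ and $\fb(\hat p)=\hat\kappa$. We use two multipliers:
\begin{equation}\label{twop}
p^{\rm I}\equiv0,\qquad p^{\rm II}(s)=\min\big\{T-s,\ \big(2T^{1/3}-(T-s)\big)^+\big\}\,\hat p .
\end{equation}
For both, $h(0)\le CT$. For $p^{\rm II}$ we have $h(s)\ge1+\frac13\min\{(T-s)^3,T\}$, so that $\int_0^Th^{-1}ds\le C$. Since $\int_0^Tq^2h^{-1}ds=\log h(0)$, we obtain
\begin{equation}\label{Jp}
\cJ(p^{\rm I})\le\kappa\log T+C,\qquad\cJ(p^{\rm II})\le\hat\kappa\log T+C.
\end{equation}
Both multipliers are Lipschitz uniformly in $T$, and satisfy
\begin{equation}\label{slow}
q\le Ch^{1/3},\qquad q(r)\le Cq(s)(1+|s-r|).
\end{equation}

Let $p$ be one of them. Let $\mathcal L$ be the generator of $dX=\cA X\,dr+\sigma dW$, and let $X^{s,x}$ be the solution starting from $(s,x)$. Define
$$H(s,x)=1+\E\int_s^T\fa\big(g(r,X^{s,x}(r))\big)dr,\qquad U(s,x)=\inf_v\E\int_s^Tf(r,x(r),v(r))dr.$$
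In the definition of $U$, $v$ is any square integrable adapted process, and $dx=(\cA x+Bv)dr+\sigma dW$ with $x(s)=x$. Thus $U$ is what the follower would pay if he chose both controls.

The function $H\ge1$ is quadratic in $x$. By Lemma \ref{turnpike} and (\ref{slow}),
\begin{equation}\label{H}
(\partial_s+\mathcal L)H=-\fa(g),\qquad|H-h|\le C(1+|x|)(q+|x|),\qquad|g|+|\nabla H|\le C(q+|x|).
\end{equation}
By (\ref{id1}), $U+\ip{\Pi x}{x}+\int_s^T\tr(\sigma^\top\Pi\sigma)dr$ is the value function of a standard LQ problem, with running cost $\ell_1(x,u)+2\ip{p}{u-\Theta x}$ and terminal weight $G_1$. Hence $U$ is quadratic in $x$, $U(T,\cdot)=0$, and for all $v$,
\begin{equation}\label{HJB}
(\partial_s+\mathcal L)U+\ip{\nabla U}{Bv}+f=\ip{R_1(v-v^\circ)}{v-v^\circ},\qquad v^\circ=-R_1^{-1}\big(g+\tfrac12B^\top\nabla U\big).
\end{equation}
By Young's inequality, the control $v=-\epsilon R_2^{-1}g(r,X^{s,x}(r))$ costs at most $(-2\epsilon+C\epsilon^2)(H-1)$. Taking $\epsilon$ small gives
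\begin{equation}\label{U}
U\le-c(H-1)\le0.
\end{equation}

The scheme has two phases. In the first, we use in (\ref{scheme}) the feedback
\begin{equation}\label{phase1}
\lambda=-\frac{N}{2H(s,x)},\qquad v=-\lambda R_2^{-1}g,\qquad\zeta=-2\Gamma\cI^{-1}[g+R_1v]_1,
\end{equation}
until the stopping time
$$\theta=\inf\big\{s:\ |x(s)|\ge h(s)^{1/20}\ \text{ or }\ |\lambda(s)|\ge h(s)^{-2/5}\ \text{ or }\ h(s)\le h_0\big\}.$$
Here $h_0>1$ is a large constant independent of $T$ and $\xi$. The coefficients are locally Lipschitz and $(x,N)$ is bounded up to $\theta$, so there is a unique strong solution up to $\theta$. Also $\theta$ is bounded away from $T$, since $h(T)=1$.

If $\theta>0$ and $h_0$ is large, then (\ref{slow}), (\ref{H}) and (\ref{U}) give, on $[0,\theta]$,
\begin{equation}\label{good}
|H-h|\le Ch^{1/2}\le h/2,\qquad|v|\le C,\qquad|N|\le3h^{3/5}\le-U.
\end{equation}
Thus $N(\theta)\ge U(\theta,x(\theta))$. By (\ref{U}), this also holds when $\theta=0$.

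Fix a vector $b_0$ with $[R_1b_0]_1=0$ and $\ip{R_1b_0}{b_0}=1$. In the second phase, on $[\theta,T]$, we take
\begin{equation}\label{phase2}
v=v^\circ(s,x)+b,\qquad\zeta=\sigma^\top\nabla U,\qquad b=\Big(\frac{N(\theta)-U(\theta,x(\theta))}{T-\theta}\Big)^{1/2}b_0 .
\end{equation}
By (\ref{HJB}) and It\^o's formula, $N(s)=U(s,x(s))+(T-s)\ip{R_1b}{b}$ on $[\theta,T]$. So $N(T)=0$, and $b$ can be read off from $(s,x,N)$. The other two conditions in (\ref{IC}) are immediate in both phases. We have therefore defined a scheme for $p$. It consists of two feedbacks of $(s,x,N)$ and one switch between them.

\begin{mypro}\label{upper}
Let (H1)--(H3) hold, and let $p$ be $p^{\rm I}$ or $p^{\rm II}$. When the follower plays $\bar u_1$, the above scheme satisfies
$$\E\int_0^T\ip{R_2v}{v}ds\le\cJ(p)+C,\qquad\|\E v\|\le C.$$
\end{mypro}

\begin{proof}
Now $dx=(\cA x+Bv)ds+\sigma dW$ and $dN=-f\,ds+\ip{\zeta}{dW}$. In this proof $\lambda$ is stopped at $\theta$, and $\one$ stands for $\one_{\{s<\theta\}}$.

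{\it Step 1. Moments.} Before $\theta$, (\ref{H}) and (\ref{phase1}) give
\begin{align*}
d(\lambda H)&=\big[-\lambda\fa(g)+\tfrac12\ip{R_1v}{v}\big]ds+\ip{\Gamma\cI^{-1}[g+R_1v]_1}{dW},\\
dH&=\big[-\fa(g)+\ip{\nabla H}{Bv}\big]ds+\ip{\sigma^\top\nabla H}{dW}.
\end{align*}
The terms containing $\fa(g)$ cancel in the equation for $\lambda$. We find $d\lambda=\delta\,ds+\ip{\rho}{dW}$, where
\begin{equation}\label{rho}
\begin{aligned}
H\rho&=\Gamma\cI^{-1}[g+R_1v]_1-\lambda\sigma^\top\nabla H,\\
H\delta&=\tfrac12\ip{R_1v}{v}-\lambda\ip{\nabla H}{Bv}-\ip{\rho}{\sigma^\top\nabla H}.
\end{aligned}
\end{equation}
Since
\begin{equation}\label{xX}
x(s)-X(s)=\Psi(s,0)\xi+\int_0^s\Psi(s,r)Bv(r)dr,
\end{equation}
(\ref{good}) gives $|x-X|\le C$ on $[0,\theta]$. With $Z=1+|X|$, we therefore have, before $\theta$,
\begin{equation}\label{ptw}
Z\le Ch^{1/20},\qquad|v|\le C|\lambda|qZ,\qquad|\rho|\le\frac{CqZ}{h},\qquad|\delta|\le Cq^2Z^2\Big(\frac{\lambda^2}{h}+\frac1{h^2}\Big).
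\end{equation}
In particular $|\delta|\le Cq^2h^{-17/10}$. By (\ref{hint}) and the BDG inequality,
\begin{equation}\label{lmom}
\Big\|\sup_{r\le s}|\lambda(r)|\Big\|_k\le Ch(s)^{-1/2}.
\end{equation}
Inserting this in (\ref{ptw}) and (\ref{xX}), and using (\ref{slow}), we obtain
\begin{equation}\label{emom}
\|\delta(s)\one\|_k\le Cq^2h^{-2},\qquad\|(x-X)(s)\one\|_k\le C(\omega+qh^{-1/2}).
\end{equation}

{\it Step 2. The second phase.} Let $\eta\ge h_0$. On the event $\{\eta<h(\theta)\le2\eta\}$, either $|\lambda(\theta)|\ge(2\eta)^{-2/5}$ or $|X(\theta)|\ge\eta^{1/20}-C$. By (\ref{lmom}), the first case has probability at most $C\eta^{-k/10}$. The times at which $\eta\le h\le2\eta$ form an interval of length at most $\eta/\alpha$. The supremum of $|X|$ over any unit interval has uniformly bounded moments, so the second case has probability at most $C\eta^{1-k/20}$. Taking $k=60$ and summing over $\eta=2^jh_0$, we get
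\begin{equation}\label{theta}
\E h(\theta)\le C,\qquad\PP(\theta\le s)\le C/h(s).
\end{equation}
Since $\E\int_\theta^Tf\,ds=\E N(\theta)$, identity (\ref{id1}) gives
$$\E\int_\theta^T\big[\ell_1(x,\bar u)+2\ip{p}{v}\big]ds\le\E\big[N(\theta)+C|x(\theta)|^2+C(T-\theta)\big]\le C\,\E h(\theta).$$
Moreover $\ell_1(x,\bar u)\ge c|v|^2$ and $\int_\theta^T|p|^2ds\le Ch(\theta)$. Hence
\begin{equation}\label{late}
\E\int_\theta^T|v|^2ds\le C.
\end{equation}

{\it Step 3. The first phase.} The process $\lambda^2H$ is nonnegative and starts from $0$. Before $\theta$ we have $\lambda^2\fa(g)=\ip{R_2v}{v}$, so its drift is
$$-\ip{R_2v}{v}+H|\rho|^2+\lambda\ip{R_1v}{v}-\lambda^2\ip{\nabla H}{Bv}.$$
The last two terms are bounded by $C|\lambda|^3q^2Z^2$, whose expectation is at most $Cq^2h^{-3/2}$. By (\ref{rho}), (\ref{lmom}) and (\ref{emom}),
$$\big\|\big(H\rho-\Gamma\cI^{-1}[g^0]_1\big)\one\big\|_2\le C(\omega+qh^{-1/2}).$$
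Also $|\Gamma\cI^{-1}[g^0]_1|^2=\fb(g^0)$, and $H^{-1}\le h^{-1}+Ch^{-3/2}$ by (\ref{good}). With (\ref{g0}) and (\ref{slow}), this yields
$$\E\big[H|\rho|^2\one\big]\le\frac{\beta+\fb(p)}{h}+C\big(\omega+q^2h^{-3/2}\big).$$
Integrating the drift and using (\ref{hint}), we get $\E\int_0^\theta\ip{R_2v}{v}ds\le\cJ(p)+C$. Together with (\ref{late}), this proves the first assertion.

{\it Step 4. The mean.} By (\ref{late}), it suffices to bound $\E[v\one]$. We have
$$-R_2\E[v\one]=p\,\E\lambda+L\,\E[\lambda X]-\E[\lambda g^0(1-\one)]+L\,\E[\lambda(x-X)\one].$$
By (\ref{emom}) and (\ref{hint}), $|\E\lambda|\le C/h$. Next, $\E[\lambda X](s)=\int_0^s\Psi(s,r)\E[(\delta X+\sigma\rho)\one](r)dr$, which is $O(q/h)$ by (\ref{slow}). The last two terms are $O(\omega+q/h)$ by (\ref{lmom}), (\ref{emom}) and (\ref{theta}). Thus $|\E[v\one]|\le C(\omega+q/h)$, and (\ref{hint}) completes the proof.
\end{proof}

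\begin{proof}[Proof of Theorem \ref{main}]
{\it Lower bounds.} In Problem (MF-CL) with $\cR(B_2)\not\subseteq\cR(B_1)$ we have $\hat\kappa=0$, and (\ref{J2}) suffices. In the other cases, take any optimal response and let $p$ be given by Theorem \ref{foc}. Let $\kappa_*=\kappa$ in Problem (CL), and $\kappa_*=\min\{\kappa,\hat\kappa\}$ in Problem (MF-CL). Then $\beta+\fb(p)\ge\kappa_*q^2$, so
$$\cJ(p)\ge\kappa_*\log h(0)\ge\kappa_*\log(\alpha T).$$
Proposition \ref{lower} gives the lower bounds.

{\it Upper bound in Problem (CL).} The leader plays $\bar u_2$ from the scheme for $p^{\rm I}$. She can compute $N$ from the state, since $\sigma\,dy=dx-(Ax+B_2\bar u_2)ds$ and $\sigma$ is injective. The formulas (\ref{phase1})--(\ref{phase2}) and the switching rule do not involve $\xi$. By (\ref{id1}) and Theorem \ref{verif}, $\bar u_1$ is the unique optimal response. By (\ref{id2}),
\begin{equation}\label{J2flat}
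J_2=\ip{P(0)\xi}{\xi}+\E\int_0^T\big[\tr(\sigma^\top P\sigma)+\ip{R_2v}{v}\big]ds\le\gamma T+\cJ(p)+C,
\end{equation}
and (\ref{Jp}) gives (\ref{law1}).

{\it Upper bound in Problem (MF-CL).} Take the scheme for $p^{\rm I}$ if $\kappa\le\hat\kappa$, and for $p^{\rm II}$ otherwise. Denote its state and recommendation by $x^\flat$ and $\bar u^\flat$. Let $\mu^\flat$ be the mean of $x^\flat$ when the follower obeys. Then $\dot\mu^\flat=\cA\mu^\flat+B\E v$, so Proposition \ref{upper} gives
\begin{equation}\label{means}
\|\mu^\flat\|+\|\E\bar u^\flat\|+|\mu^\flat(T)|\le C.
\end{equation}

Choose $F_0$ such that $A+\hat A+BF_0$ is Hurwitz. For $z\in\R^n$, let $Fz$ minimize $\ell_1(z,\cdot)$ over $F_0z+\ker B$. Then $F$ is linear, $BF=BF_0$, and $\cR(S_1+R_1F)\subseteq\cR(B^\top)$. Define deterministic functions by
$$\dot x^{\rm d}=(A+\hat A+BF)x^{\rm d}+\hat A\mu^\flat,\qquad x^{\rm d}(0)=0,\qquad u^{\rm d}=Fx^{\rm d},\qquad\mu^*=\mu^\flat+x^{\rm d}.$$
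By (\ref{means}), $\|x^{\rm d}\|+\|u^{\rm d}\|+|x^{\rm d}(T)|\le C$.

The leader runs the scheme with $y$ replaced by $y-\int_0^\cdot\Gamma u_1^{\rm d}ds$, and plays $\bar u_2^\flat+u_2^{\rm d}$. She inspects the mean at the times $t_j=T(1-2^{-j})$, $j\ge1$. At the first $j$ for which $\mu$ differs from $\mu^*$ somewhere on $[0,t_j]$, she switches to a constant control of squared length $K/(T-t_j)$ on $(t_j,T]$. Solving successively on the intervals $[t_j,t_{j+1}]$ shows that each admissible $u_1$ belongs to exactly one response.

A response with $\mu\ne\mu^*$ triggers the switch, and so has $J_1\ge cK$. For a response with $\mu=\mu^*$, (\ref{obs}) gives $x=x^\flat+x^{\rm d}$. Put $u^\flat=u-u^{\rm d}$. Then $\E x^\flat=\mu^\flat$ and $B\E u^\flat=\dot\mu^\flat-A\mu^\flat$ are the same for all such responses. Both $p$ and $S_1x^{\rm d}+R_1u^{\rm d}$ take values in $\cR(B^\top)$. Expanding $J_1$ and using (\ref{id1}), we therefore find that, on these responses,
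$$J_1=\E\int_0^Tf(s,x^\flat,u^\flat-\Theta x^\flat)ds+\text{constant}.$$
The shifted observation equals $W+\int_0^\cdot\Gamma u_1^\flat ds$, so the identity (\ref{square}) applies with $u_1^\flat$ in place of $u_1$. Hence $(\bar u_1^\flat+u_1^{\rm d},\mu^*)$ is the unique best among these responses. Its cost does not depend on $K$. For $K$ large, depending on $T$, it is thus the unique optimal response.

Finally, expand $J_2$ at $(x^\flat+x^{\rm d},\bar u^\flat+u^{\rm d})$. The part $\E\{\int_0^T\ell_2(x^\flat,\bar u^\flat)ds+\ip{G_2x^\flat(T)}{x^\flat(T)}\}$ is bounded as in (\ref{J2flat}). All other terms involve only $x^{\rm d}$, $u^{\rm d}$ and the means in (\ref{means}), so they are bounded by $C$. With (\ref{Jp}), this proves (\ref{law2}).
\end{proof}

The feedback (\ref{phase1}) is nonlinear. The next result shows that this cannot be avoided.

\begin{mythm}\label{affine}
Let (H1)--(H3) hold. In both Problem (CL) and Problem (MF-CL), every affine strategy and every optimal response to it satisfy
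$$J_2\ge(\gamma+c)T-C.$$
In particular, no affine strategy is optimal when $T$ is large.
\end{mythm}

\begin{proof}
Let $(u_1,\mu)$ be an optimal response, with Brownian motion $W$. We keep $\mu$ fixed, so that $x$ and $u_2$ are fixed affine functionals of $y$.

{\it Step 1. Gaussian deviations are available.} Let $u_1'$ be affine in $W$, and put $y'=W+\int_0^\cdot\Gamma u_1'ds$. A square integrable Volterra kernel has a square integrable resolvent, so $u_1'$ is affine in $y'$. Apply the same affine functional to $y$. The resulting control satisfies Novikov's condition on each interval of a sufficiently fine partition, so its stochastic exponential is a martingale \cite[Corollary 3.5.14]{KS}. Under its measure, $y$ and this control have the joint law of $(y',u_1')$. Thus the follower can realize the cost of $u_1'$, provided that the resulting state has mean $\mu$.

{\it Step 2. The optimal response is affine in $W$.} Let $\mathsf P$ be the orthogonal projection of $L^2(\PP)$ onto the closed span of the constants and the coordinates of $W$. Since $u_1$ is adapted, $\mathsf Pu_1$ is affine in $W$. The pair $(x,u_2)$ is the sum of a process affine in $W$ and a deterministic linear operator applied to $u_1$. Hence $\mathsf Pu_1$ generates the trajectory $\mathsf P(x,u)$, whose state has mean $\mu$. By orthogonality and (H2), its cost is smaller by at least $c\|u_1-\mathsf Pu_1\|^2$. So $u_1=\mathsf Pu_1$, and $x,u,v$ are affine in $W$.

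{\it Step 3. A first-order condition.} Let $\nu=[LX]_1$. For a process $z$ affine in $W$ with kernel $k_z$, set $z^\nu(s)=\int_0^sk_z(s,r)\Gamma\nu(r)dr$. The kernel of $\nu$ is bounded by $Ce^{-c(s-r)}$, so its operator norm on $L^2(0,T)$ is at most $C$. Since $\|z-\E z\|$ is the Hilbert--Schmidt norm of $k_z$, we get $\|z^\nu\|\le C\|z-\E z\|$.

Consider the deviation $u_1+\epsilon(\nu+u_1^\nu)$. It changes $y$ exactly as the substitution of $W+\epsilon\int_0^\cdot\Gamma\nu\,ds$ for $W$ does. It therefore changes $(x,u_2)$ by $\epsilon(x^\nu,u_2^\nu)$, and preserves all means. It changes $v$ by $\epsilon v'$, where $v'=\iota\nu+v^\nu$, and (\ref{xdec}) gives $x^\nu=\int_0^\cdot\Psi(\cdot,r)Bv'dr$. Apply (\ref{id1}) to the centered variables and differentiate $J_1$ at $\epsilon=0$:
$$\E\int_0^T\big[\ip{L(x-\mu)+R_1\tilde v}{v'}+\ip{Lx^\nu}{\tilde v}\big]ds=0.$$
By (\ref{xdec}), the left-hand side equals $\|\nu\|^2$ plus terms bounded by $C(\sqrt T\|\tilde v\|+\|\tilde v\|^2)$. By (H3) and Lemma \ref{turnpike}, $\|\nu\|^2\ge cT-C$. Hence $\|\tilde v\|^2\ge cT-C$, and (\ref{J2}) gives the bound. The last assertion follows from Theorem \ref{main}.
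\end{proof}

\begin{Remark}
Consider the scalar game
$$dx=(u_1+u_2)ds+dW,\qquad\ell_1=x^2+2u_1^2+u_2^2,\qquad\ell_2=2x^2+u_1^2+u_2^2.$$
Here $P_\infty=\Pi_\infty=1$, $L_\infty=(-1,0)^\top$ and $\Sigma_\infty=1/4$, so $\gamma=\kappa=1$ and $\hat\kappa=1/2$. The leader's value is $T+\log T+O(1)$ if she observes the state, and $T+\frac12\log T+O(1)$ if she also observes its mean. The mean thus has value as information even when it appears in neither the dynamics nor the costs.
\end{Remark}

\section{Concluding Remarks}

Under (H1)--(H3), we have determined the leader's closed-loop value up to an error bounded in the horizon, for both the classical and the mean-field type game (Theorem \ref{main}). Her loss relative to the team optimum grows at most logarithmically, with the coefficients given by (\ref{kappa}). Affine strategies lose linearly (Theorem \ref{affine}).

We have not shown that the infimum is attained or that the bounded remainder converges. We have also not treated the state- and control-dependent diffusions, the indefinite weights or the terms in $\E u$ allowed in \cite{LS2}. When the follower's control enters the diffusion, it is partly visible in the quadratic variation of the state, and the law in that case remains to be found.

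\end{document}
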